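# Exactness of parametric pseudo-observations under right-censoring and interval-censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-observations for the survival function and the Restricted Mean Survival Time (RMST) can be computed from the score and the Hessian of a parametric model. Even in large samples, their conditional expectation given the covariates usually differs from the quantity of interest. We ask which models remove this difference exactly. For right-censored data, one parameter is enough for any given censoring distribution, but no model with finitely many parameters is exact for two different continuous censoring distributions. More generally, we characterise the classes of censoring distributions that admit an exact model, find the smallest number of parameters, and construct a model that attains it. The same results describe the models whose maximum likelihood estimator of the RMST remains Fisher consistent under misspecification. For current status data, in contrast, a two-parameter model can be exact for a continuum of visit distributions. Finally, when the conditional distributions are assumed to belong to the model, the bias vanishes for all visit processes if and only if the model is linear in the density.

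## 1 Introduction

Pseudo-observations were introduced in [1] in order to regress quantities such as a survival probability or the RMST on covariates. Each censored outcome is replaced by a number which, in large samples, has the right conditional expectation. For the Kaplan-Meier estimator this property is established in [2, 3, 4]. It holds for every relation between the event time and the covariates, and for every independent censoring distribution with sufficient follow-up.

Pseudo-observations built on a parametric model were proposed in [5, 6], and they are especially convenient for interval-censored data. Bouaziz [7] expressed them through the score vector and the Hessian matrix, and pointed out that their conditional expectation is generally not the required one, using the Weibull and exponential models as examples. That paper bounds the error when the conditional distributions belong to the model. It also shows that, under right-censoring, the error of the piecewise-constant hazard (pch) model disappears as the number of cuts tends to infinity.

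It is then natural to ask whether infinitely many parameters are really needed, or whether the usual models are simply the wrong ones. Which parametric models have exactly valid pseudo-observations?

Without censoring, this is a form of a classical question. Gouriéroux, Monfort and Trognon [8] showed that maximum likelihood estimates a mean consistently under arbitrary misspecification precisely when the working model is a linear exponential family. Other forms of consistency under misspecification are studied in [9, 10]. With right-censoring, Hjort [11] showed that the limit of a misspecified estimator generally depends on the censoring distribution. For one fixed censoring distribution, a substitute for the exponential family is the universal least favourable submodel of van der Laan and Gruber [12], whose score is the efficient influence function at every parameter value. However, the censoring distribution is rarely known when the model is chosen. We are not aware of any result on models that serve several censoring distributions at once.

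We solve this problem for right-censored data. Two different continuous censoring distributions already exclude every parametric model, however many parameters it has and even if it is designed with both distributions in hand. When an exact model exists, we find its smallest dimension. The obstruction cannot be seen at a single parameter value. Each censoring distribution defines a vector field on the set of hazard functions, an exact model must be tangent to these fields, and the fields do not commute. The use of Lie brackets to decide whether a finite-dimensional invariant family exists is familiar from other areas, for instance interest rate models [13].

Section 2 defines exactness and relates it to misspecification. Section 3 contains the main results, on right-censored data. Interval-censored data are considered in Section 4 and examples are given in Section 5. All proofs are in the Appendix.

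## 2 Background on parametric pseudo-observations

Let $T^*>0$ be an event time and $Z$ a covariate. Fix $0<\tau<\infty$. The quantity of interest is $\mathbb E(h(T^*)\mid Z)$, where $h(t)=t\wedge\tau$ for the RMST and $h(t)=\mathbf 1(t>\tau)$ for the survival function. We observe a censored version $X$ of $T^*$. The censoring mechanism is independent of $(T^*,Z)$, and its distribution is called the *design*.

A model is a family of positive hazard functions $\lambda(\cdot;\alpha)$, indexed by an open set $\Theta\subset\mathbb R^d$. We write $\Lambda$, $S$, $F$ and $f^*$ for the cumulative hazard, survival, distribution and density functions, and we set $\theta(\alpha)=\mathbb E_\alpha h(T^*)$. The likelihood of one observation is $f(X;\alpha)$. The observed and complete scores are $s_\alpha=\nabla\log f(\cdot;\alpha)$ and $s^*_\alpha=\nabla\log f^*(\cdot;\alpha)$. The following conditions are assumed for every design under discussion.

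- **(R1)** For $0<\delta<t<\infty$, the map $\alpha\mapsto\log\lambda(\cdot;\alpha)$ is continuously differentiable into $L^\infty(\delta,t)$. Also $\nabla\Lambda(t;\alpha)=\int_0^t\nabla\lambda(x;\alpha)dx$, the integral being absolutely convergent.
- **(R2)** Under $\alpha$, the score $s^*_\alpha(T^*)$ is centred and square integrable, $s_\alpha(X)=\mathbb E_\alpha(s^*_\alpha(T^*)\mid X)$ and $\nabla\theta(\alpha)=\mathbb E_\alpha(h(T^*)s^*_\alpha(T^*))$.
- **(R3)** The information $I(\alpha)=\mathbb E_\alpha(s_\alpha s_\alpha^\top)$ is positive definite, and $I$ and $\nabla\theta$ are continuously differentiable.

These conditions allow discontinuous hazards, as in the pch model, and hazards that vanish or explode at the origin, as in the Weibull model.

Let $\hat\alpha$ be the maximum likelihood estimator and $\hat I$ the observed information per subject. By Proposition 2 of [7], the $l$th jackknife pseudo-observation equals

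$$
\theta(\hat\alpha)+\nabla\theta(\hat\alpha)^\top\hat I^{-1}s_{\hat\alpha}(X_l) \tag{1}
$$

up to an $o_{\mathbb P}(1)$ term, under the usual conditions of likelihood theory. We study the large-sample limit of (1),

$$
\varphi(X;\alpha)=\theta(\alpha)+a(\alpha)^\top s_\alpha(X),\qquad a(\alpha)=I(\alpha)^{-1}\nabla\theta(\alpha).
$$

For a given design, we say that the model is *exact at $\alpha$* if

$$
\mathbb E(\varphi(X;\alpha)\mid Z)=\mathbb E(h(T^*)\mid Z) \tag{2}
$$

for every joint distribution of $(T^*,Z)$ in which $T^*$ has marginal distribution $F(\cdot;\alpha)$. The model is *exact* if it is exact at every $\alpha\in\Theta$. Equation (2) is the equality examined in Section 4.3 of [7].

Define $\bar s_\alpha(t)=\mathbb E(s_\alpha(X)\mid T^*=t)$. This function depends on $\alpha$ and on the design, but not on the true distribution of $T^*$.

**Proposition 1.** *For a given design and a given $\alpha$, the following are equivalent.*

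*(a) The model is exact at $\alpha$.*

*(b) For some $v\in\mathbb R^d$, $v^\top\bar s_\alpha(t)=h(t)-\theta(\alpha)$ for almost every $t$.*

*(c) If a distribution $F'$ has a bounded density with respect to $F(\cdot;\alpha)$ and $\mathbb E_{F'}s_\alpha(X)=0$, then $\theta(\alpha)=\mathbb E_{F'}h(T^*)$.*

*The vector in (b) is necessarily $a(\alpha)$. If these properties fail, then (2) fails for some binary covariate.*

Property (c) says that $\theta(\hat\alpha)$ is Fisher consistent under misspecification, which is the link with [8].

An exact model also keeps property (2) when the marginal distribution is misspecified. Indeed, if $T^*$ has an absolutely continuous distribution $F'$ under which the scores are integrable, then (b) gives

$$
a(\alpha)^\top\mathbb E_{F'}s_\alpha(X)=\mathbb E_{F'}h(T^*)-\theta(\alpha)\quad\text{for all }\alpha.
$$

Let $\alpha^*$ be a root of the expected score, and suppose that the expected score has an invertible derivative $-J$ there. Differentiating the identity yields $J^{-1}\nabla\theta(\alpha^*)=a(\alpha^*)$. The limit of (1) is therefore still $\varphi(X;\alpha^*)$, whose conditional expectation given $T^*$ is $h(T^*)$.

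## 3 Exact pseudo-observations for right-censored data

Here $X=(T,\Delta)$, with $T=T^*\wedge C$, $\Delta=\mathbf 1(T^*\le C)$ and $C>0$. The design is described by $G(t)=\mathbb P(C>t)$, and we always assume $\mathbb P(C\ge\tau)>0$. For $t<\tau$, define

$$
\begin{aligned}
k(t)&=\tau-t, & m(t)&=\int_t^\tau S(x)dx\big/S(t) &&\text{for the RMST},\\
k(t)&=1, & m(t)&=S(\tau)/S(t) &&\text{for the survival function}.
\end{aligned}
$$

It is shown in Section 7.2 that the model is exact at $\alpha$ if and only if, for some $v\in\mathbb R^d$,

$$
G(t)\,v^\top\nabla\log\lambda(t;\alpha)=m(t;\alpha)\mathbf 1(t<\tau)\quad\text{for almost every }t>0. \tag{3}
$$

Equivalently, the influence function of the Kaplan-Meier estimator of $\theta$ is a linear combination of the scores.

### 3.1 Two censoring distributions

At one parameter value, (3) is easily satisfied for two designs. Take a constant hazard $\lambda^\circ$, with associated function $m^\circ$, and set

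$$
\log\lambda(t;\alpha)=\log\lambda^\circ+\Big(\frac{\alpha_1}{G_1(t)}+\frac{\alpha_2}{G_2(t)}\Big)m^\circ(t)\quad\text{for }t<\tau,
$$

with $\lambda(t;\alpha)=\lambda^\circ$ afterwards. This model is exact at $\alpha=0$ for both $G_1$ and $G_2$. The next result shows that this cannot usually be achieved on an open set of parameters. By a step function we mean one with finitely many steps.

**Proposition 2.** *Consider either the RMST or the survival function. If a model is exact for both $G_1$ and $G_2$, then $G_1/G_2$ is a step function on $(0,\tau)$. In particular, if $G_1$ and $G_2$ are continuous on $[0,\tau)$, then they are equal on $[0,\tau)$.*

Every non-empty open subset of $\Theta$ defines a model. Hence, for two continuous censoring distributions that differ before $\tau$, the parameter values at which (2) fails for at least one of them are dense in $\Theta$.

By Proposition 1, this is also a statement about estimation without covariates. No parametric likelihood estimates the RMST with Fisher consistency under arbitrary misspecification for both censoring distributions. The robustness of exponential families found in [8] is thus lost as soon as there are two continuous candidates for the censoring distribution.

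### 3.2 Classification of exact models

Let $\mathcal G$ be a non-empty class of censoring distributions and fix $G_0\in\mathcal G$. We describe the hazard on $(0,\tau)$ through

$$
\xi(t)=G_0(t)\log\lambda(t)+\int_t^\tau G_0(x)\lambda(x)dx. \tag{4}
$$

Up to a term that does not depend on $t$, this is the conditional expectation of the log-likelihood given $T^*=t$, under the design $G_0$. Every bounded measurable function $\xi$ corresponds to exactly one hazard with bounded logarithm. It is obtained by solving a scalar equation backwards from $\tau$:

$$
\lambda(t)=\exp\Big(\frac{\xi(t)-A(t)}{G_0(t)}\Big),\qquad
A(t)=\int_t^\tau G_0(x)\exp\Big(\frac{\xi(x)-A(x)}{G_0(x)}\Big)dx. \tag{5}
$$

Let $U$ be the linear span of the functions $G_0/G$, $G\in\mathcal G$, on $(0,\tau)$. When $U$ is a finite-dimensional space of step functions, let $t_1<\dots<t_r$ be the points of $(0,\tau)$ at which some element of $U$ jumps, and define

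$$
W=\Big\{t\mapsto u(t)k(t)+\sum_{i=1}^r q_i\mathbf 1(t<t_i)\;:\;u\in U,\ q\in\mathbb R^r\Big\}.
$$

**Proposition 3.** *There exists a model that is exact for every $G\in\mathcal G$ if and only if $U$ is a finite-dimensional space of step functions. In that case the following results hold.*

*(a) If a model is exact for every $G\in\mathcal G$ then, as functions on $(0,\tau)$ defined almost everywhere,*

$$
W\subset\operatorname{span}\Big\{\frac{\partial\xi(\cdot;\alpha)}{\partial\alpha_j}:j=1,\dots,d\Big\}\quad\text{for every }\alpha\in\Theta. \tag{6}
$$

*If follow-up ends at $\tau$, meaning that $G(\tau)=0$ for all $G\in\mathcal G$, then (6) is also sufficient.*

*(b) The smallest number of parameters of an exact model is*

$$
r+\dim U\quad\text{for the RMST},\qquad r+1\quad\text{for the survival function}.
$$

*(c) This number is attained by the model $\xi=\xi^\circ+w$, $w\in W$, where $\xi^\circ$ is any bounded measurable function and the hazard after $\tau$ is a fixed positive constant.*

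For a single censoring distribution, the model in (c) is $\xi=\xi^\circ+\alpha k$. It is a universal least favourable submodel in the sense of [12], and without censoring it is the exponential family with statistic $h$. The new content of Proposition 3 concerns several censoring distributions. At a single parameter value, Equation (3) requires only $\dim U$ parameters. On an open set of parameters, the model must also contain a separate direction for every jump time $t_i$.

## 4 Exact pseudo-observations for interval-censored data

The subject is now examined at visit times $0<V_1<\dots<V_N<\infty$, with the conventions $V_0=0$ and $V_{N+1}=\infty$. We observe the pair $X=(L,R)$ of consecutive visit times such that $L<T^*\le R$. The likelihood is $f(X;\alpha)=F(R;\alpha)-F(L;\alpha)$.

### 4.1 Arbitrary conditional distributions

**Proposition 4.** *(a) Suppose that there is a single visit $V$, with density $g$. The model is exact at $\alpha$ for the RMST if and only if, for some $v\in\mathbb R^d$,*

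$$
g(t)\,v^\top\nabla\operatorname{logit}F(t;\alpha)=\mathbf 1(t<\tau)\quad\text{for almost every }t>0.
$$

*(b) Suppose that $N$ is fixed and that the visits have a continuous joint density with compact support in $\{0<v_1<\dots<v_N\}$. Then no model is exact at any parameter value, for either quantity of interest.*

Part (b) is due to the lack of smoothness of $h$ at $\tau$. Part (a) shows that exactness is possible for current status data when the visits stop at $\tau$. For instance, the log-logistic model $\operatorname{logit}F(t;\alpha)=\alpha_1+\alpha_2\log t$ is exact for all the densities

$$
g_\gamma(t)\propto\frac{\mathbf 1(t<\tau)}{1+\gamma\log(\tau/t)},\qquad\gamma\ge0.
$$

The case $\gamma=0$ corresponds to the robustness of logit estimates of a mean under a uniform design, noted by Creel [14]. Here two parameters serve a continuum of designs. Proposition 2 therefore reflects the structure of right-censoring, and is not a general fact about incomplete data.

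### 4.2 Conditional distributions that belong to the model

Proposition 3 of [7] considers a weaker requirement. It assumes that $T^*$ given $Z=z$ has distribution $F(\cdot;\alpha_z)$ for some $\alpha_z\in\Theta$, and obtains (2) up to two remainder terms. We now determine when the total remainder is zero.

For a conditional distribution $F'$, the bias is $\mathbb E_{F'}\varphi(X;\alpha)-\mathbb E_{F'}h(T^*)$. If $\mathcal D$ and $\mathcal H$ are two designs, $(1-\varepsilon)\mathcal D+\varepsilon\mathcal H$ denotes the design in which a random proportion $\varepsilon$ of the subjects follows $\mathcal H$.

**Proposition 5.** *Fix $\alpha$ with $\nabla\theta(\alpha)\neq0$, an interval-censoring design $\mathcal D$, and a distribution $F'$ on $(0,\infty)$ such that $\mathbb E_{F'}\|s_\alpha(X)\|<\infty$ under $\mathcal D$. The following are equivalent.*

*(a) For some $\kappa\in\mathbb R^d$, $F'=F(\cdot;\alpha)+\kappa^\top\nabla F(\cdot;\alpha)$.*

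*(b) The bias is zero for every design with positive definite information.*

*(c) For every design $\mathcal H$ consisting of one or two fixed visit times, the bias under $(1-\varepsilon)\mathcal D+\varepsilon\mathcal H$ is zero for at least $d+1$ values of $\varepsilon\in[0,1)$.*

Call a model *linear* if its distribution functions lie in an affine space of dimension $d$. The components of $\nabla F(\cdot;\alpha)$ are linearly independent by (R3). Hence (a) holds for all the distributions $F(\cdot;\alpha_z)$ if and only if the model is linear. Linear models are thus the only ones for which the remainder in [7] always vanishes. In the pch model, (a) would make $S(\cdot;\alpha_z)/S(\cdot;\alpha)$ piecewise linear, which happens only when $\alpha_z=\alpha$.

This favours a piecewise-constant *density*, or more generally a mixture $F=\sum_{j=0}^dp_jF_j$ of fixed distributions with positive weights. For $j=0,\dots,d$, set

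$$
x_j=\frac{F_j(R)-F_j(L)}{F(R)-F(L)},\qquad\vartheta_j=\mathbb E_{F_j}h(T^*).
$$

The $x_j$ span the same space as the constants and the scores, so $\varphi=x^\top w$ for some vector $w$. By (b), $\mathbb E_F(x_j\varphi)=\mathbb E_{F_j}\varphi=\vartheta_j$. Therefore

$$
\varphi=x^\top\{\mathbb E_F(xx^\top)\}^{-1}\vartheta .
$$

This is a linear combination of the sPlot weights of Pivk and Le Diberder [15], and the implication from (a) to (b) is essentially their unbiasedness identity. Proposition 5 adds the converse.

## 5 Illustrative examples

### 5.1 The pch model

Under right-censoring, the pch model is not exact at any parameter value, for any design. Indeed, (3) would make $m/G$ a step function on $(0,\tau)$. For the survival function, $m/G$ is strictly increasing. For the RMST, it is positive and tends to zero at $\tau$.

With few cuts, the error can be large even though the marginal model is correct. Consider the RMST in the exponential model with true rate $1$, and let $C=\tau=1$. The score is $\Delta-T$, the information is $1-e^{-1}$ and $\theta'(1)=2e^{-1}-1$. Hence

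$$
\varphi(X;1)=1-e^{-1}+\frac{e-2}{e-1}\,(T-\Delta).
$$

If two groups have the same survival probability at $\tau$, the difference between their expected pseudo-observations is only $(e-2)/(e-1)\approx0.42$ times the difference between their RMSTs.

### 5.2 Censoring at finitely many times

Let $G_0=1$ on $[0,\tau)$, which represents complete follow-up. Suppose that in the other designs, censoring before $\tau$ can only occur at $r\ge1$ given times $t_1,\dots,t_r$. Table 1 gives the consequences of Propositions 2 and 3.

| Class of censoring distributions | Survival function | RMST |
|---|---|---|
| Any single distribution | $1$ | $1$ |
| $G_0$ and one distribution with an atom at each $t_i$ | $r+1$ | $r+2$ |
| All distributions that censor before $\tau$ only at the $t_i$ | $r+1$ | $2r+1$ |
| Two continuous distributions that differ before $\tau$ | no exact model | no exact model |

*Table 1: Smallest number of parameters of an exact model.*

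When $G_0=1$, Equation (4) reads $\xi(t)=\log\{f^*(t)/S(\tau)\}$. For the RMST in the third row, a minimal model is therefore $f^*(t)=S(\tau)e^{w(t)}$ on $(0,\tau)$, where $w$ is linear between the $t_i$, may jump at them, and vanishes at $\tau$. It is thus the log-density that should be piecewise linear, with free jumps at the censoring times.

## 6 Conclusion

Under right-censoring, the bias of parametric pseudo-observations observed in [7] cannot be removed by a better choice of a fixed model, unless the ratios of the possible censoring survival functions are step functions on a common finite grid. In that case, Proposition 3 gives the smallest exact model. Otherwise one must let the model depend on the censoring distribution, let its dimension grow, or restrict the conditional distributions. For the last option, Proposition 5 singles out linear models.

Our results concern a fixed number of parameters and do not address the conjecture of [7] on an increasing number of cuts. We have also not classified the exact models for interval-censoring designs with several visits that fall outside Proposition 4(b).

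## 7 Appendix

### 7.1 Proof of Proposition 1

Given $(T^*,Z)$, the distribution of $X$ depends only on $T^*$. Hence (2) holds for every $Z$ if $\mathbb E(\varphi\mid T^*)=h(T^*)$ almost surely. Conversely, this equality follows from (2) applied to the binary covariates $\mathbf 1(T^*\in B)$, for Borel sets $B$. Since $f^*>0$, property (a) is therefore equivalent to (b) with $v=a(\alpha)$.

Suppose that (b) holds for some $v$. Multiplying by $s^*_\alpha$ and taking expectations gives, by (R2),

$$
\nabla\theta(\alpha)=\mathbb E_\alpha\big(s^*_\alpha(T^*)s_\alpha(X)^\top\big)v=I(\alpha)v .
$$

Thus $v=a(\alpha)$, and (a) and (b) are equivalent.

Integrating (b) with respect to $F'$ gives (c). Conversely, assume (c). Let $b$ be a bounded function with $\mathbb E_\alpha b(T^*)=0$ and $\mathbb E_\alpha(b\bar s_\alpha)(T^*)=0$. Applying (c) to the density $(1+\varepsilon b)f^*$, for small $\varepsilon$, gives $\mathbb E_\alpha(bh)(T^*)=0$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Hence $h=v_0+v^\top\bar s_\alpha$ almost everywhere, and taking expectations gives $v_0=\theta(\alpha)$. ∎

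### 7.2 The vector fields associated with right-censoring

**The criterion (3).** Define $\omega(t)=\int_t^\tau\lambda m$. For both quantities of interest, $m'=\lambda m+k'$ almost everywhere and $m(\tau-)=k(\tau-)$. Hence

$$
m+\omega=k\quad\text{on }[0,\tau). \tag{7}
$$

The log-likelihood is $\Delta\log\lambda(T)-\Lambda(T)$. Setting $\psi=G\,v^\top\nabla\log\lambda$, we get, for almost every $t$,

$$
v^\top\bar s_\alpha(t)=\psi(t)-\int_0^t\lambda\psi .
$$

By (7) and $m(0)=\theta$, the function $\psi=m\mathbf 1_{(0,\tau)}$ solves $\psi(t)-\int_0^t\lambda\psi=\theta-h(t)$. By Gronwall's lemma, it is the only solution for which $\lambda\psi$ is integrable on bounded intervals. Proposition 1 now shows that exactness at $\alpha$ is equivalent to (3), and that the vector in (3) is $v=-a(\alpha)$.

**The change of coordinates.** Fix $0<\delta<\tau$ and let $\mathbb B=L^\infty(\delta,\tau)$. When the log-hazard is bounded we may also take $\delta=0$. For $\eta=\log\lambda\in\mathbb B$, let $\Psi(\eta)$ be the function $\xi$ in (4).

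The equation $\Psi(\eta)=\xi$ is equivalent to (5), with $A(t)=\int_t^\tau G_0\lambda$. Any solution $A$ is non-negative. For $A\ge0$, the integrand in (5) is bounded and uniformly Lipschitz in $A$, because $G_0$ is bounded away from zero. So (5) has a unique solution, and $\Psi$ is a bijection of $\mathbb B$.

The map $\Psi$ is real-analytic, with derivative

$$
(D\Psi(\eta)b)(t)=\psi(t)+\int_t^\tau\lambda\psi,\qquad\psi=G_0b. \tag{8}
$$

This is a Volterra operator of the second kind applied to $G_0b$, so it is invertible. By the analytic inverse function theorem, $\Psi^{-1}$ is analytic. Consequently $A$, $m$ and $\omega$ are analytic functions of $\xi$ with values in $C[\delta,\tau]$. Their values at $t$ depend only on the restriction of $\xi$ to $(t,\tau)$.

**The vector fields.** For a right-continuous function $u$ of bounded variation, define an analytic vector field on $\mathbb B$ by $Y_u(\xi)=D\Psi(\eta)(um/G_0)$. From (7), (8) and Fubini's theorem,

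$$
Y_u(\xi)(t)=u(t)m(t)+\int_t^\tau u\lambda m=u(t)k(t)+\int_{(t,\tau)}\omega\,du. \tag{9}
$$

In particular, $Y_1=k$ is a constant field.

Let a subscript $c$ denote evaluation at $\xi+ck$. The identity $Y_1=k$ gives $\partial_c\log\lambda_c=m_c/G_0$, so that

$$
\partial_cA_c(t)=\omega_c(t). \tag{10}
$$

For $c\le0$, (5) gives $\lambda_c\le\exp(\xi/G_0)$, so $A_c$ is uniformly bounded. Using (5) again,

$$
\log\lambda_c=c\,k/G_0+O(1)\quad\text{in }\mathbb B,\text{ as }c\to-\infty. \tag{11}
$$

**Tangency.** Suppose that the model is exact for every $G\in\mathcal G$. Let $\Xi(\alpha)=\Psi(\log\lambda(\cdot;\alpha))$, and let $\mathcal T_\alpha\subset\mathbb B$ be the range of $D\Xi(\alpha)$. Its dimension is at most $d$. Call a vector field $Y$ *tangent* if $Y(\Xi(\alpha))\in\mathcal T_\alpha$ for all $\alpha$.

Let $a_G$ be the function $a$ for the design $G$. Equation (3) gives

$$
Y_{G_0/G}(\Xi(\alpha))=-D\Xi(\alpha)\,a_G(\alpha).
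$$

By linearity in $u$ and (R3), each $Y_u$ with $u\in U$ is the image under $\Xi$ of a $C^1$ vector field on $\Theta$. Let $\gamma_c$ be the local flow of that field, and $\Phi_c$ the local flow of $Y_u$. Uniqueness of integral curves gives $\Xi\circ\gamma_c=\Phi_c\circ\Xi$. Differentiating in $\alpha$ shows that $D\Phi_c(\Xi(\alpha))$ maps $\mathcal T_\alpha$ onto $\mathcal T_{\gamma_c(\alpha)}$. Thus, for any analytic tangent field $Y$, with $\xi=\Xi(\alpha)$ and $c$ small,

$$
D\Phi_c(\xi)^{-1}\,Y(\Phi_c(\xi))\in\mathcal T_\alpha .
$$

We draw two consequences. First, differentiating at $c=0$ shows that the bracket $[Y_u,Y]$ is tangent. By induction,

$$
\text{every field in the Lie algebra generated by }\{Y_u:u\in U\}\text{ is tangent}. \tag{12}
$$

Second, for $u=1$ the flow is the translation $\Phi_c(\xi)=\xi+ck$. By analytic continuation in $c$,

$$
Y_u(\Xi(\alpha)+ck)\in\mathcal T_\alpha\quad\text{for all }u\in U\text{ and all }c\in\mathbb R. \tag{13}
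$$

The point $\Xi(\alpha)+ck$ in (13) need not belong to the model.

### 7.3 Proof of Proposition 2

We apply Section 7.2 with $\mathcal G=\{G_1,G_2\}$ and $G_0=G_1$, at a fixed point $\xi=\Xi(\alpha)$. The ratio $\rho=G_1/G_2$ is right-continuous and of bounded variation on $(0,\tau)$. Let $\Sigma$ be the support of the measure $d\rho$ in $(\delta,\tau)$.

By (9) and (13), the functions $t\mapsto\int_{(t,\tau)}\omega_c\,d\rho$, $c\in\mathbb R$, span a space of dimension at most $d+1$. They are right-continuous, so a linear relation between them that holds almost everywhere holds everywhere. The same relation then holds between the measures $\omega_c\,d\rho$. Since the $\omega_c$ are continuous, it also holds between their restrictions to $\Sigma$.

The kernel $(c,t)\mapsto\omega_c(t)$ therefore has rank at most $d+1$ on $\mathbb R\times\Sigma$. By (10), the functions $c\mapsto A_c(t)$, $t\in\Sigma$, span a space of dimension at most $d+2$. For $x<y$ in $\Sigma$, this space contains

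$$
K_{x,y}(c)=A_c(x)-A_c(y)=\int_x^yG_1\lambda_c .
$$

Define $\mu_j(x,y)=\operatorname{ess\,inf}_{(x,y)}k/G_j$ for $j=1,2$. These numbers are positive. By (11),

$$
\lim_{c\to-\infty}c^{-1}\log K_{x,y}(c)=\mu_1(x,y).
$$

Functions with different exponential rates are linearly independent. Hence $\mu_1(x,y)$ takes at most $d+2$ values as $x<y$ range over $\Sigma$.

We now exchange the roles of $G_1$ and $G_2$. This leaves $\Sigma$ unchanged, because $\rho$ and $1/\rho$ are locally constant at the same points. So $\mu_2$ also takes at most $d+2$ values, and the ratio $\mu_2/\mu_1$ takes its values in a set $\mathcal R$ with at most $(d+2)^2$ elements. Since $k/G_2=\rho\,k/G_1$,

$$
\inf_{(x,y)}\rho\le\frac{\mu_2(x,y)}{\mu_1(x,y)}\le\sup_{(x,y)}\rho . \tag{14}
$$

Let $t\in(\delta,\tau)$. There are two cases.

- If $\Sigma$ accumulates at $t$ from the right, let $x<y$ decrease to $t$ in $\Sigma$. By (14), right-continuity and the finiteness of $\mathcal R$, we have $\rho(t)\in\mathcal R$.
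- Otherwise, some interval $(t,t+\varepsilon)$ lies in a connected component of $(\delta,\tau)\setminus\Sigma$, on which $\rho$ is constant and equal to $\rho(t)$. If both ends of this component are in $\Sigma$, then (14) again gives $\rho(t)\in\mathcal R$. At most two components have an end outside $\Sigma$.

Thus $\rho$ takes at most $(d+2)^2+2$ values on $(\delta,\tau)$. This bound does not depend on $\delta$, so it holds on $(0,\tau)$. A right-continuous function of bounded variation with finitely many values is a step function.

If $G_1$ and $G_2$ are continuous, then $\rho$ is constant, and it equals $1$ since $G_1(0)=G_2(0)=1$. ∎

### 7.4 Proof of Proposition 3

**Necessity of the condition on $U$.** Suppose that a model is exact for every $G\in\mathcal G$. By Proposition 2, $U$ consists of step functions. By (3), at a fixed $\alpha$, all the functions $m/G$ lie in a space of dimension at most $d$. Since $m>0$ on $(0,\tau)$, we get $\dim U\le d$.

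**Reduction to finite dimension.** We now prove (6). Fix $\alpha$, and take $\delta<t_1$ if $r\ge1$. For $(p,q)\in U\times\mathbb R^r$, set

$$
\xi(p,q)=\Xi(\alpha)+pk+\sum_{i=1}^rq_i\mathbf 1(\cdot<t_i).
$$

Let $\omega_i$ and $A_i$ be the values of $\omega(t_i)$ and $A(t_i)$ at $\xi(p,q)$, and let $j_i(u)=u(t_i)-u(t_i-)$. By (9), the field $Y_u$ is the image under this affine map of

$$
\tilde Y_u=\partial_u+\sum_{i=1}^rj_i(u)\,\omega_i\,\frac{\partial}{\partial q_i},
$$

where $\partial_u$ is the derivative with respect to $p$ in the direction $u$. The linear part of the affine map has range $W$. In view of (12), the inclusion $W\subset\mathcal T_\alpha$ on $(\delta,\tau)$ will follow if the Lie algebra generated by the $\tilde Y_u$ spans $U\times\mathbb R^r$ at the origin.

The functions $\omega_i$ and $A_i$ depend only on $(p,q_{i+1},\dots,q_r)$. The fields $\tilde Y_u$ therefore project onto the space $E_i$ with coordinates $(p,q_i,\dots,q_r)$, where $E_{r+1}=U$. We prove, by downward induction on $i$, that the Lie algebra of the projected fields spans $E_i$ at every point. This is clear for $i=r+1$.

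We use Nagano's theorem [16]: *given a Lie algebra of real-analytic vector fields on a finite-dimensional real-analytic manifold, through every point there passes an analytic submanifold whose tangent space, at each of its points, is the set of values of these fields.*

**The induction step.** Suppose that the claim holds for $E_{i+1}$ and fails at a point $(p,q_i,\dots,q_r)$ of $E_i$. At this point, the values of the Lie algebra form a proper subspace of $E_i$ that projects onto $E_{i+1}$, hence bijectively. The submanifold given by Nagano's theorem is then locally a graph $q_i=\Gamma(p,q_{i+1},\dots,q_r)$. Tangency of the fields to this graph means that, locally,

$$
j_i(u)\,\omega_i=\partial_u\Gamma+\sum_{l>i}j_l(u)\,\omega_l\,\frac{\partial\Gamma}{\partial q_l}\quad\text{for all }u\in U. \tag{15}
$$

Taking $u=1$, which has no jumps, shows that $\Gamma$ is locally invariant when a constant $c$ is added to $p$. So are its partial derivatives. From now on, we use (15) with some $u\in U$ such that $j_i(u)=1$.

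Suppose first that $i=r$. Then (15) shows that $\omega_r(p+c)$ is constant for small $c$, and hence for all $c$ by analyticity. By (10), $A_r(p+c)$ is an affine function of $c$. However, it is positive, and it tends to $0$ as $c\to-\infty$ by (11) and dominated convergence. This is a contradiction.

Suppose now that $i<r$. Evaluate all functions at $(p+c,\,q_{i+1}+y,\,q_{i+2},\dots,q_r)$ and regard them as functions of $(c,y)\in\mathbb R^2$. For $l>i$, the functions $\omega_l$ and $A_l$ do not depend on $y$. By (15), for each small $y$, the function $c\mapsto\omega_i(c,y)$ is a linear combination of $1,\omega_{i+1}(c),\dots,\omega_r(c)$. This holds first for small $c$, and then for all $c$ by analyticity. Integrating with (10), we obtain

$$
A_i(\cdot,y)\in\mathcal E:=\operatorname{span}\{1,\ c,\ A_{i+1}(c),\dots,A_r(c)\}.
$$

Membership of the finite-dimensional space $\mathcal E$ is expressed by linear relations, each involving the values at finitely many points $c$. These relations are analytic in $y$. They therefore hold for all $y\in\mathbb R$, and they can be differentiated in $y$. Hence $\pi(\cdot,y):=\partial_yA_i(\cdot,y)$ belongs to $\mathcal E$ for every $y$.

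We compute $\pi$ from (8). The function $\psi=G_0\,\partial_y\log\lambda$ solves $\psi(t)+\int_t^\tau\lambda\psi=\mathbf 1(t<t_{i+1})$. It is therefore zero after $t_{i+1}$ and equal to $\exp(-\int_t^{t_{i+1}}\lambda)$ before $t_{i+1}$. This gives

$$
\pi(c,y)=\int_{t_i}^\tau\lambda\psi=1-\exp\Big(-\int_{t_i}^{t_{i+1}}\lambda\Big).
$$

This function has the following two limits.

- For fixed $y$, $\pi(c,y)\to0$ as $c\to-\infty$, by (11).
- For fixed $c$, $\pi(c,y)\to1$ as $y\to+\infty$. Otherwise $\int_{t_i}^{t_{i+1}}\lambda$ would stay bounded along a sequence $y\to+\infty$. Since $A_{i+1}$ does not depend on $y$, the function $A$ would stay bounded on $(t_i,t_{i+1})$. Then (5) would force $\lambda\to\infty$ uniformly on this interval, which is impossible.

The elements of $\mathcal E$ that tend to zero at $-\infty$ form a finite-dimensional space, which is closed under pointwise limits. By the first limit, this space contains every $\pi(\cdot,y)$. By the second, it contains the constant $1$. This contradiction completes the induction.

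We have shown that each $w\in W$ equals $v^\top\nabla\xi(\cdot;\alpha)$ on $(\delta,\tau)$ for some $v$. The sets of such $v$ are non-empty affine subspaces of $\mathbb R^d$, and they decrease as $\delta\downarrow0$. They are therefore eventually constant, which proves (6).

**Sufficiency.** Assume (6) and let $G\in\mathcal G$. By (9), $Y_{G_0/G}(\Xi(\alpha))$ belongs to $W$. So there is a vector $v$ such that, on every interval $(\delta,\tau)$,

$$
D\Psi(\eta)(v^\top\nabla\log\lambda)=D\Psi(\eta)(m/G).
$$

Since $D\Psi(\eta)$ is injective, (3) holds on $(0,\tau)$. It also holds after $\tau$ if $G(\tau)=0$, or if the hazard after $\tau$ does not depend on $\alpha$. This completes the proof of (a).

Parametrise the model in (c) by a basis of $W$. Its log-hazard on $(0,\tau)$ is $\Psi^{-1}(\xi^\circ+w)$, which is analytic with values in $L^\infty(0,\tau)$ and has linearly independent partial derivatives. This gives (R1), (R2) and the smoothness in (R3). For each $G\in\mathcal G$, the information

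$$
\int_0^\tau\nabla\log\lambda\,(\nabla\log\lambda)^\top\,GS\lambda
$$

is positive definite. The model satisfies (6) and its hazard after $\tau$ is fixed, so it is exact for every $G\in\mathcal G$. It has $\dim W$ parameters, and by (6) no exact model has fewer.

**The dimension of $W$.** For the RMST, suppose that $uk+\sum_iq_i\mathbf 1(\cdot<t_i)=0$. Taking slopes between the $t_i$ gives $u=0$, and then $q=0$. Hence $\dim W=r+\dim U$. For the survival function, $k=1$ and $1\in U$, so $W$ is the space of all step functions with jumps among the $t_i$. Its dimension is $r+1$. ∎

### 7.5 Proof of Proposition 4

(a) Let $b=\nabla\operatorname{logit}F(\cdot;\alpha)$, which is continuous on $(0,\infty)$ by (R1). The score is $\{\mathbf 1(T^*\le V)-F(V;\alpha)\}b(V)$. Hence

$$
\bar s_\alpha(t')-\bar s_\alpha(t)=-\int_t^{t'}bg\quad\text{for }0<t<t'.
$$

Both $\bar s_\alpha(T^*)$ and $h(T^*)-\theta(\alpha)$ are centred. So Proposition 1(b) holds with the vector $-v$ if and only if $g\,v^\top b=h'=\mathbf 1_{(0,\tau)}$ almost everywhere.

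(b) Write $\varphi(l,r)$ for the pseudo-observation of the interval $(l,r]$. Then

$$
\varphi(X;\alpha)=\varphi(0,V_1)+\sum_{j=1}^N\mathbf 1(V_j<T^*)\{\varphi(V_j,V_{j+1})-\varphi(V_{j-1},V_j)\}.
$$

The terms in braces are continuous and bounded on the support of the visit density. Since this density is continuous with compact support, $t\mapsto\mathbb E(\varphi\mid T^*=t)$ is continuously differentiable. Neither choice of $h$ agrees almost everywhere with such a function. ∎

### 7.6 Proof of Proposition 5

We omit $\alpha$ from the notation. By (R1), $\nabla F(t)=\int_0^ts^*dF$. Under (a), $F'$ therefore has density $1+\kappa^\top s^*$ with respect to $F$. For any design, (R2) gives $\mathbb E_{F'}s=I\kappa$, so that

$$
\mathbb E_{F'}\varphi=\theta+\nabla\theta^\top\kappa=\mathbb E_{F'}h(T^*).
$$

This proves (b), which clearly implies (c).

Assume (c). Let $I$ and $b$ be the information and the value of $\mathbb E_{F'}s$ under $\mathcal D$, and let $I_{\mathcal H}$ and $b_{\mathcal H}$ be the same quantities under $\mathcal H$. The score of an interval does not depend on the design. The bias under the mixed design is therefore

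$$
\nabla\theta^\top\{(1-\varepsilon)I+\varepsilon I_{\mathcal H}\}^{-1}\{(1-\varepsilon)b+\varepsilon b_{\mathcal H}\}+\theta-\mathbb E_{F'}h(T^*).
$$

After multiplication by the determinant of the inverted matrix, this is a polynomial in $\varepsilon$ of degree at most $d$. By (c), it vanishes identically. Set $a=I^{-1}\nabla\theta$ and $\kappa=I^{-1}b$. Differentiating the bias at $\varepsilon=0$ gives

$$
a^\top(b_{\mathcal H}-I_{\mathcal H}\kappa)=0 .
$$

Define $\chi=a^\top\nabla F$ and $e=F'-F-\kappa^\top\nabla F$. Both functions vanish at $0$ and at $\infty$. The last equation can be written as

$$
\sum\frac{\{\chi(r)-\chi(l)\}\{e(r)-e(l)\}}{F(r)-F(l)}=0,
$$

where the sum runs over the intervals $(l,r]$ determined by the visits of $\mathcal H$.

With one visit at $t$, this gives $\chi(t)e(t)=0$. With two visits at $t$ and $t'$, it then gives $\chi(t)e(t')+\chi(t')e(t)=0$. The function $\chi$ is not identically zero, because $a\neq0$ and $I$ is positive definite. Choose $t$ with $\chi(t)\neq0$. The first relation gives $e(t)=0$, and the second gives $e(t')=0$ for every other $t'$. This is (a). ∎
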